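\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{cap}}
\newenvironment{pf}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\medskip}

\title{Lazy Detours: Must Online Routing Pay Valiant's Factor Two?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of $n$ nodes and degree $\Delta$, some messages need about
$h=\log_\Delta n$ hops, and nodes of bandwidth $B$ can be guaranteed at most
about $B/h$ messages per round. Oblivious routing misses both limits by a factor
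of two. We show that local adaptivity removes this factor. Let $\varepsilon>0$
and $\Delta\geq 2$, let $h$ be large enough in terms of $\varepsilon$, and let
$B\geq\max\{\Delta,\log^{c(\varepsilon)}n\}$. We give a fixed directed network
in which every node may send and receive $(1-\varepsilon)B/h$ messages per
round, with adversarial destinations. With high probability, all messages of a
round arrive within $(1+\varepsilon)h$ rounds. The algorithm is randomized,
sends no control messages, and lets each node see only the messages it holds. If
the nodes form a cubic grid, every route is also at most $\varepsilon$ times the
physical diameter longer than a straight line. For degree $n^s$, where $1/s>1$
is a constant that is not an integer, we deliver in $\lceil 1/s\rceil+1$ rounds
at rate $(1-o(1))B/(\lceil 1/s\rceil+1)$. This rate is asymptotically optimal,
and fewer rounds permit only rate $o(B)$.
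\end{abstract}

\section{Introduction \& Related Work}

For more than forty years, the standard protection against bad traffic patterns
has been to send every message through a random intermediate
node~\cite{vb81}. The method needs no coordination, and its price is easy to
state. A good network of $n$ nodes and degree $\Delta$ has diameter about
$h=\log_\Delta n$, but each message now makes $2h$ hops. It is under way twice
as long and consumes twice the bandwidth. Valiant~\cite{valiant83} showed that
on shuffle networks the doubling is unavoidable for \emph{oblivious} schemes,
which choose a route without regard to other traffic. Amir et al.~\cite{amir22}
proved the corresponding statement for the throughput of arbitrary
reconfigurable networks.

Is the factor two the price of obliviousness, or the price of routing online? A
scheme that is to finish in about $h$ rounds has no time to learn the traffic
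pattern, since collecting it takes $h$ rounds already. It cannot even afford a
handshake before each hop. Almost every round has to move every message forward,
and at full load almost all links have to be full.

We came to this question through the CLEX architecture of Lenzen and
Wattenhofer~\cite{clex}. They ask for a topology and a distributed routing
scheme that are efficient in three respects at once: bandwidth, hops, and the
physical distance a signal travels. When every node broadcasts one message, they
obtain $(1+o(1))$-optimal bandwidth and delay. For general point-to-point
traffic at degree about $n^s$, they lose constant factors that grow
exponentially in $1/s$, on top of the factor two for the random detour. We show
that point-to-point traffic, too, can be served $(1+o(1))$-optimally in all
three respects. This holds on a cubic grid for every degree from $2$ to
$n^{o(1)}$, provided that a node can handle $\log^{\omega(1)}n$ messages per
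round; for a factor $1+\varepsilon$, polylogarithmically many suffice
(Theorem~\ref{thm:main}). For degree $n^s$ with $1/s>1$ not an integer, we
attain the optimal bandwidth asymptotically and the optimal number of rounds at
this bandwidth exactly (Theorem~\ref{thm:poly}).

To our knowledge, no online scheme was known to come this close to the diameter
bound for worst-case traffic. Adaptive schemes based on expanders take $\BO(h)$
rounds~\cite{upfal92,brsu97,ms96}, but their analyses lose constant factors.
V\"ocking~\cite{voecking01} routes on the hypercube in time close to its
diameter, which however exceeds $h$ by a factor of $\log\log n$. Pippenger and
Yao~\cite{py82} save a factor of about two in the depth of rearrangeable
networks, and Wigderson and Zuckerman~\cite{wz99} build such networks from
extractors, but paths are chosen centrally. Closest to our work, Wilson et
al.~\cite{wilson24} replace the detour by a single random hop in reconfigurable
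networks. Their combination of throughput and latency requires that the traffic
is random, or that the network is drawn at random independently of the traffic.
In our setting the network is fixed, and the traffic is chosen by an adversary
who knows it.

Our scheme retains the intermediate node, but selects it from a small set of
candidates that lie a few hops before the destination. Choosing one of them at
the source would be oblivious and fail. Instead, the address of the intermediate
node is fixed \emph{lazily}, one word at a time, by the nodes the message passes
in an ordinary butterfly. In each step a message has a few options for the next
word. We arrange these options so that a node can balance its outgoing links
while withholding from each message only a $1/\log^2n$ fraction of them. The way
to the intermediate nodes is then free of congestion because every node balances
its own links. The short way from there to the destinations is free of
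congestion because all choices were still nearly uniform.

Several tools are borrowed. The options form an averaging sampler, a notion
equivalent to extractors~\cite{zuckerman97}. They modify the address in the
manner of a Feistel cipher. We store them in a node's label to reduce degrees,
as in the replacement product~\cite{rvw02}. The initial random hop is that
of~\cite{wilson24}, and the geometric decay of link lengths follows~\cite{clex}.

\section{Topology and Routing Algorithms}

We first fix the model and analyze lazy detours in an abstract butterfly. This
directly yields the result for polynomial degrees. We then describe a network
for small degrees and prove the main theorem.

\subsection{Model and Problem Formulation}

A \emph{$(\Delta,B)$-network} is a directed graph on $n$ nodes with in- and
outdegrees at most $\Delta\geq2$. Each link $e$ has a fixed integer capacity
$\capa(e)\geq1$. The capacities leaving a node sum to at most $B$, and so do
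those entering it.\footnote{We may thus assume $B\geq\Delta$. For $B=\Delta$,
replacing each link by parallel wires gives the classical model of $\Delta$
ports per node and one message per port and round.} In a synchronous round, $e$
transports up to $\capa(e)$ messages. A message consists of an indivisible
payload and a header of $\BO(\log n)$ bits. In our constructions, capacities are
rounded down, parallel links are merged, and a loop stands for waiting one
round.

We write $[x]=\{0,\ldots,x-1\}$, take logarithms to base $2$, assume that $n$ is
sufficiently large, and set
\[
h:=\log_\Delta n,\qquad \delta:=1/\log^2n.
\]
\emph{With high probability (w.h.p.)} means with probability
$1-n^{-\Omega(\log n)}$. We take union bounds over polynomially many events
without comment. By Chernoff's bound, a sum of independent indicators with mean
at most $\mu$, where $\mu\geq\log^6n$, is w.h.p.\ at most $(1+\delta)\mu$.

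\begin{problem}[Perpetual Point-to-Point Communication]\label{prob}
In every round, an adversary injects a \emph{batch} of messages, in which each
node is the source of at most $\theta$ and the destination of at most $\theta$
messages, for an integer $\theta\geq1$. The adversary knows the network, the
algorithm, and all past random choices. A scheme has \emph{rate} $\theta$ and
\emph{latency} $\tau$ if each batch is w.h.p.\ delivered completely within
$\tau$ rounds.
\end{problem}

A scheme is \emph{local} if nothing but the messages is transmitted, and each
node decides on the basis of the headers it currently holds, fixed tables, and
private random bits. Our schemes treat batches separately and reserve capacity
for each. We therefore analyze a single batch as if links were unbounded, and
show that w.h.p.\ no reservation is exceeded. Otherwise the excess is discarded,
which does not affect other batches.

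If nodes have positions in space, let $D$ be the largest distance between two of
them. As in~\cite{clex}, links are straight, and the \emph{delay} of a scheme is
$c_h$ times the maximal number of hops plus $c_p$ times the maximal physical
route length, for some $c_h,c_p>0$. The nodes are \emph{evenly placed} if they
can be numbered such that
\begin{equation}\label{eq:even}
\dist(v_i,v_{i'})\leq\gamma D\,(|i-i'|/n)^{1/3}
\end{equation}
for a fixed constant $\gamma$. Cubic grids are evenly placed.\footnote{Scale the
grid to the unit cube and order its points by the time Hilbert's curve first
visits them. For a suitable constant $C$, in any time interval of length $C/n$
the curve fills a dyadic cube with a grid point in its interior, and it visits
this interior at no other time. Consecutive points are hence $\BO(1/n)$ apart in
time. Now use that the curve is H\"older continuous with exponent $1/3$.}

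\subsection{Lazy Detours}\label{sec:lazy}

We call the elements of $[W]$ \emph{words} and those of $[m]$ \emph{seeds}. The
options of a message will be given by the following object, which is useful when
$m$ is much smaller than $W$.

\begin{definition}[Scramblers]
Let $\pi_{s,u}$, for $s\in[m]$ and $u\in[n]$, be permutations of $[W]$. For
$Z\subseteq[W]$, let $\varphi_Z(y,u)$ be the fraction of seeds $s$ with
$\pi_{s,u}(y)\in Z$. The pair $(y,u)$ is \emph{$Z$-bad} if
$\varphi_Z(y,u)>|Z|/W+\delta$. The family is a \emph{$\kappa$-scrambler} if, for
every $Z$, at most $\kappa|Z|$ pairs are $Z$-bad.
\end{definition}

\begin{lemma}\label{lem:scr}
There is a constant $c_0\geq9$ such that, with $P:=\lceil\log^{c_0}n\rceil$, the
following holds for all $P\leq m,W\leq n$.
\begin{enumerate}
\item[(a)] Independent uniformly random permutations w.h.p.\ form a
$1$-scrambler.
\item[(b)] There is a $W^4$-scrambler that can be evaluated deterministically in
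time polynomial in $\log n$.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) Fix a set $Z$ of size $\zeta\geq1$ and a set of $\zeta$ pairs. If all these
pairs are $Z$-bad, more than $m\zeta(\zeta/W+\delta)$ of their $m\zeta$ values
$\pi_{s,u}(y)$ lie in $Z$. The values form independent samples without
replacement from $[W]$, one sample for each $(s,u)$. The moment generating
function of the count is therefore at most that of the corresponding binomial
variable~\cite[Thm.~4]{hoeffding63}. Hoeffding's bound gives probability at most
$e^{-2\delta^2m\zeta}\leq e^{-2\zeta\log^2n}$. There are at most
$(W\cdot Wn)^\zeta\leq n^{3\zeta}$ choices of $Z$ and the pairs, and we sum over
$\zeta$.

(b) Guruswami, Umans, and Vadhan~\cite{guv09} give, for all $\nu\geq2\ell$ and
$\eta>0$, a polynomial-time function
$E:\{0,1\}^\nu\times\{0,1\}^r\to\{0,1\}^\ell$ with $r\in\BO(\log(\nu/\eta))$ and
the following property. If the first argument has min-entropy at least $2\ell$
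and the second is independent and uniform, the output is $\eta$-close to uniform
in total variation. Take $\eta=\delta/3$, $\ell=\lceil\log(3W/\delta)\rceil$,
and $\nu=\max\{2\ell,\lceil\log n\rceil\}$. Choose $c_0$ such that
$P\geq3\cdot2^r/\delta$, and set
\[
\pi_{s,u}(y):=\big(y+E(u,s\bmod2^r)\big)\bmod W.
\]
Fix $y$ and $Z$. The set $Z'$ of outputs $v$ with $(y+v)\bmod W\in Z$ has
density at most $|Z|/W+\delta/3$. Moreover, $s\bmod2^r$ is $\delta/3$-close to
uniform. If $(y,u)$ is $Z$-bad, the probability that $E(u,\cdot)$ hits $Z'$ thus
exceeds the density of $Z'$ by more than $\eta$. Fewer than $2^{2\ell}$ values
$u$ can have this property, since otherwise the uniform distribution on them
contradicts the choice of $E$. Hence at most $W(6W/\delta)^2\leq W^4$ pairs are
$Z$-bad, and none if $Z=\emptyset$.
\end{pf}

Fix a $\kappa$-scrambler. An \emph{address} is a tuple
$a_0=(y_1,\ldots,y_T,b)\in[W]^T\times[R]$, where $1\leq T\leq\log n$ and
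$W^{T-1}R\leq n$. We read $u_t:=(y_{t+1},\ldots,y_T,b)$ as an element of $[n]$.
Given seeds $s_1,\ldots,s_T$, define
\[
z_t:=\pi_{s_t,u_t}(y_t),\quad
a_t:=(z_1,\ldots,z_t,y_{t+1},\ldots,y_T,b).
\]
For fixed $s_t$, the map $a_{t-1}\mapsto a_t$ permutes the $t$-th word in a way
that depends only on later coordinates. It is therefore a \emph{bijection} of
the address space. The address $a_T$ will name the intermediate node.

A \emph{butterfly} has the set of \emph{positions} $[W]^T$. Suppose there are
$M$ \emph{planes}, each consisting of one or more disjoint butterflies, with at
most $n$ positions in total. Each message has an address. It picks a plane
uniformly and independently at random and starts at some position of this plane.
It also tosses an independent fair coin, which is not looked at before
Section~\ref{sec:network}. In step $t=1,\ldots,T$ of the \emph{steering
algorithm} $\St$, each position does the following.
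\begin{enumerate}
\item For each message $i$ it holds, compute a distribution $p_i$ on the seeds
with
\begin{equation}\label{eq:smooth}
p_i(s)\leq\frac1{(1-\delta)m}\quad\text{for all }s.
\end{equation}
Subject to this, minimize the maximum, over words $z$, of the expected number of
these messages with $z_t=z$.\footnote{This is a linear program with $m$
variables per message. It is always feasible, since uniform distributions
satisfy~\eqref{eq:smooth}.}
\item Draw the seed $s_t$ of each message $i$ independently from $p_i$, and
store it in the header.
\item Send the message from the current position
$(z_1,\ldots,z_{t-1},x_t,\ldots,x_T)$ to
$(z_1,\ldots,z_t,x_{t+1},\ldots,x_T)$.
\end{enumerate}

We first show that the little freedom left by~\eqref{eq:smooth} suffices to
balance the words.

\begin{lemma}\label{lem:local}
Suppose a position holds at most $L$ messages in step $t$, and no pair
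$(y_t,u_t)$ is shared by more than $\delta L/(\kappa W)$ of them. Then the
minimum it computes is at most $(1+3\delta)L/W$.
\end{lemma}
\begin{pf}
Consider the following flow network. The source has an arc of capacity $1$ to
each message. For each seed, a message has an arc of capacity $1/((1-\delta)m)$
to the resulting word. Each word has an arc of capacity $(1+3\delta)L/W$ to the
sink. A flow that saturates the source yields the required distributions.

Take any cut. Let $Z$ be the set of words on its source side, and let
$\varphi_i$ be the value of $\varphi_Z$ at the pair of message $i$. The arcs at
message $i$ contribute at least
\[
\min\Big\{1,\frac{1-\varphi_i}{1-\delta}\Big\}
=1-\frac{\max\{0,\varphi_i-\delta\}}{1-\delta}
\]
to the cut. The subtracted term is at most $|Z|/((1-\delta)W)$ unless the pair
is $Z$-bad. It is always at most $1$, and at most $\delta L|Z|/W$ messages have
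a $Z$-bad pair. The subtracted terms thus sum to at most
\[
\Big(\frac1{1-\delta}+\delta\Big)\frac{L|Z|}W\leq(1+3\delta)\frac{L|Z|}W,
\]
which is what the arcs from $Z$ to the sink contribute. Hence every cut has
capacity at least the number of messages, and the max-flow min-cut theorem
applies.
\end{pf}

Next we show that, for upper bounds, the seeds behave like uniform ones. The
\emph{record} of a message consists of its plane, its coin, and its $T$ seeds.
\emph{Ideal} probabilities and expectations refer to uniformly random records.
Set
\[
\Lambda:=(1+5\delta)^{T+2}\in1+o(1).
\]

\begin{lemma}\label{lem:dom}
Fix a set $E_i$ of records for each message $i$, and let $X$ be the number of
messages $i$ whose record under $\St$ lies in $E_i$. If the ideal expectation of
$X$ is at most $\mu$, where $\mu\geq\log^6n$, then $X\leq\Lambda\mu$ w.h.p.
\end{lemma}
\begin{pf}
Let $X_i$ indicate that the record of $i$ lies in $E_i$, and let $\xi_i$ be
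$(1-\delta)^{-T}$ times the ideal probability of $E_i$. Expose all planes and
coins first, and then the seeds step by step. Given the history, the seeds of a
step are independent and obey~\eqref{eq:smooth}. The probability that a set $I$
of messages receives prescribed records is therefore at most
$(1-\delta)^{-T|I|}$ times the product of their ideal probabilities. Summing
over records gives $\mathbb E\prod_{i\in I}X_i\leq\prod_{i\in I}\xi_i$.

We conclude as in~\cite{ps97}. With $\mu':=(1-\delta)^{-T}\mu$, expanding the
product yields
\[
\mathbb E(1+\delta)^X=\mathbb E\prod_i(1+\delta X_i)
\leq\prod_i(1+\delta\xi_i)\leq e^{\delta\mu'}.
\]
By Markov's inequality, $X\geq(1+\delta)\mu'$ has probability at most
$e^{-\delta^2\mu'/3}$. Finally, $(1+\delta)\mu'\leq\Lambda\mu$.
\end{pf}

The second lemma supplies the hypothesis of the first.

\begin{corollary}\label{cor:steer}
Let $Q\geq4\kappa W\log^8n$ and $L_t:=(1+5\delta)^{t+1}Q$. Suppose that each
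address belongs to at most $\delta QM/(4\kappa W)$ messages, and that w.h.p.\
each position starts with at most $L_0$ messages. Then w.h.p., in every step
$t$, each position assigns at most $L_t/W$ messages to each word, and holds at
most $L_t$ messages afterwards.
\end{corollary}
\begin{pf}
Fix $t$, a plane, and an address $a$. For each sequence of seeds, exactly one
address $a_0$ yields $a_{t-1}=a$. The ideal expected number of messages in the
plane with $a_{t-1}=a$ is thus at most $\mu:=\delta Q/(4\kappa W)$, and
$\mu\geq\log^6n$. By Lemma~\ref{lem:dom}, w.h.p.\ all these numbers are at most
$\delta Q/(\kappa W)$.

Messages at the same position in step $t$ agree in their plane and in
$z_1,\ldots,z_{t-1}$. If they share $(y_t,u_t)$, they also share $a_{t-1}$.
Hence Lemma~\ref{lem:local} applies with $L=L_{t-1}$ to every position holding
at most $L_{t-1}$ messages. Conditioned on any history in which it applies,
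Chernoff's bound shows that w.h.p.\ each word is assigned at most
$(1+\delta)(1+3\delta)L_{t-1}/W\leq L_t/W$ messages. Each position has $W$
predecessors, so it then holds at most $L_t$ messages. The claim follows by
induction on $t$.
\end{pf}

\subsection{Polynomial Degrees}

If $T$ is constant, there are only polylogarithmically many sequences of seeds.
We can then afford a separate link for each of them.

\begin{theorem}\label{thm:poly}
For every integer $k\geq2$ there is a constant $c$ such that, if
$B\geq\Delta\geq n^{1/k}\log^cn$, some $(\Delta,B)$-network has a local scheme
of latency $k+1$ and rate $(1-o(1))B/(k+1)$.
\end{theorem}
\begin{pf}
Choose $c$ such that $\Delta\geq P^{k+1}n^{1/k}$. Set $T=k-1$, $m=P$,
$W=\lfloor(n/P)^{1/k}\rfloor$, $M=\lfloor n/W^T\rfloor$, and $R=M+1$, so that
$PW\leq M\leq2PW$. Fix a $1$-scrambler and let
$\theta=Q=\lfloor B/((k+1)\Lambda^2)\rfloor$.

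Divide the nodes into groups of size $M$ or $M+1$, indexed by $[W]^T$. Node $b$
of group $y$ has address $(y,b)$, and a message has the address of its
destination. For $\rho\in[M]$, node $(x,\rho)$ is position $x$ of plane $\rho$.
Each of the following $k+1$ hops has its own links.
\begin{enumerate}
\item A message goes from its source $(x,b)$ to $(x,\rho)$, where $\rho$ is its
plane. These links have capacity $\Lambda Q/M$.
\item It takes the $T$ steps of $\St$, on links of capacity $\Lambda Q/W$, and
reaches $(z,\rho)$ with $z=(z_1,\ldots,z_T)$.
\item For each $b\in[R]$ and each sequence of seeds, $(z,\rho)$ has a link of
capacity $\Lambda Q/(Mm^T)$ to the node, if any, whose address these seeds map
to $a_T=(z,b)$. The message takes the link given by its own $b$ and seeds, and
arrives.
\end{enumerate}
For the last hop, a node has at most $Rm^T$ outgoing and $Mm^T$ incoming links.
All degrees are thus in $\BO(P^kn^{1/k})$ and at most $\Delta$. Each hop needs
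bandwidth at most $\Lambda QR/M\leq\Lambda^2Q$ per node and direction, for a
total of at most $B$.

Note that $Q/(Mm^T)\in\Omega(P)$ exceeds $4\log^8n$. By Chernoff's bound,
w.h.p.\ each link of the first hop carries at most $(1+\delta)Q/M$ messages.
Each position then starts with at most $(1+\delta)QR/M\leq L_0$ messages. Each
address belongs to at most $Q\leq\delta QM/(4W)$ messages, so
Corollary~\ref{cor:steer} covers the next $T$ hops. A link of the last hop is
used only by messages with one particular destination, plane, and sequence of
seeds. Its ideal expected load is at most $Q/(Mm^T)$, and Lemma~\ref{lem:dom}
completes the proof.
\end{pf}

\subsection{Interconnection Network for Small Degrees}\label{sec:network}

For small degrees, both a step of $\St$ and the final hop have to be spread over
many rounds. We make the words $j$ times as long as the seeds. Undoing the seeds
then takes only an $\BO(1/j)$ fraction of the time.

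Let $W=q^w=m^j$ with $q\geq2$, let $j$ divide $T$, and let $R$ be a product of
factors between $2$ and $q$. A \emph{row} is a tuple
\[
(C,x,\rho,\sigma)\in[K]\times[W]^T\times[R]\times[W],
\]
and $C$ is its \emph{cell}. There are $N=KW^{T+1}R$ rows, and we assume
$N\leq n$. We write each word with $w$ digits of radix $q$, and $\rho$ in the
mixed radix given by the factors of $R$. A \emph{layer} contains one node of
each row. Consecutive layers are joined by a \emph{stage} of one of three kinds.
\begin{itemize}
\item A \emph{digit stage} belongs to one digit, say of radix $r$. It links each
row to the $r$ rows that agree with it outside this digit, with capacity
$\Lambda Q/r$. To \emph{overwrite} a coordinate means to pass the stages of its
digits, from the most to the least significant.
\item A \emph{matching stage} links the rows according to a permutation, with
capacity $\Lambda Q$.
\item In the \emph{crossing}, each node of the first layer is the root of a
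binary out-tree whose two main subtrees, numbered $0$ and $1$, have $K$ leaves
each. All leaves have depth $\lceil\log K\rceil+1$. Each node of the second
layer is the root of an in-tree of the same shape. The tree nodes belong to the
row of their root. Leaf $C'$ of out-subtree $e$ in row $(C,x,\rho,\sigma)$ is
linked to leaf $C$ of in-subtree $e$ in row $(C',x,\rho,\sigma)$. All these
links have capacity $\Lambda Q/2$.
\end{itemize}

\begin{definition}[Core]\label{def:core}
The \emph{core} is the sequence of stages required by the following route. A
message starts in the first layer. Let its destination row be $(C',y,b,b')$, and
give it the address $a_0=(y,b)$.
\begin{enumerate}
\item Overwrite $(\rho,\sigma)$ by a uniformly random pair, which is the plane
of the message.
\item Run $\St$, overwriting $x_t$ by $z_t$ in step $t$.
\item Pass the crossing to cell $C'$, using the subtrees selected by the coin.
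\item Overwrite $\rho$ by $b$. The message is now in row $(C',a_T,\sigma)$.
\item For $g=T/j,\ldots,1$, overwrite $\sigma$ by the word
$S_g:=(s_{(g-1)j+1},\ldots,s_{gj})$. Then pass a matching stage that leads from
$(C',a_{gj},S_g)$ to $(C',a_{(g-1)j},S_g)$.
\item Overwrite $\sigma$ by $b'$.
\end{enumerate}
\end{definition}

The matchings in Phase~5 do not depend on the traffic: for each value of the
last coordinate, they invert the corresponding $j$ bijections of the address
space. The route ends in the last layer, in the destination row. Every node of
the core has degree at most $q$ and bandwidth at most $\Lambda Q$ in each
direction.

\begin{lemma}\label{lem:core}
Let $Q\geq4\kappa W\log^8n$ and $R\geq4K\kappa W/\delta$. If each row is the
source of at most $Q$ and the destination of at most $Q$ messages, then w.h.p.\
no capacity in the core is exceeded.
\end{lemma}
\begin{pf}
In Phase~1, messages move independently. A link of radix $r$ has expected load
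at most $Q/r$, and a node has expected load at most $Q$. By Chernoff's bound,
w.h.p.\ the capacities suffice and each node enters Phase~2 with at most $L_0$
messages.

In Phase~2 there are $M=RW$ planes of $K$ butterflies each. An address belongs
to at most $KWQ\leq\delta QM/(4\kappa W)$ messages, so
Corollary~\ref{cor:steer} applies. Consider a link that overwrites digit $i$ of
$x_t$. It determines the first $i$ digits of $z_t$, and it determines the row in
which step $t$ began up to the first $i-1$ digits of $x_t$. It thus serves
$q^{i-1}$ positions and $q^{w-i}$ words, and its load is at most
$q^{w-1}L_t/W\leq\Lambda Q/q$.

Each root of an out-tree now holds at most $L_T$ messages. The coins are
independent of everything so far. Hence w.h.p.\ each out-subtree receives at
most $(1+\delta)L_T/2\leq\Lambda Q/2$ messages. This covers the out-trees and
the links between leaves.

From here on, the in-subtree and the later links used by a message are functions
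of its destination row and its record. Suppose for the moment that both are
uniform and independent. Since $a_0\mapsto a_t$ is a bijection for fixed seeds,
the tuple
\[
(C',\ a_t,\ b',\ \text{plane},\ \text{coin},\ S_1,\ldots,S_{T/j})
\]
is then uniform for every $t$. The in-subtree is named by $C'$,
$z_1,\ldots,z_T$, the plane, and the coin. A link of a digit stage is named by
its tail row and the new digit, and a link of a matching stage by its tail row.
In each case the name consists of distinct digits of the above tuple, for a
suitable $t$, and so it is uniform over all possible names.

As each of the $N$ rows is the destination of at most $Q$ messages, ideal
expected loads are at most $NQ$ divided by the number of names. This is $Q/2$
for an in-subtree, $Q/r$ for a link of radix $r$, and $Q$ for a matching link.
Lemma~\ref{lem:dom} completes the proof.
\end{pf}

\subsection{Point-to-Point Communication}

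So far only the first layer sends and only the last one receives. It remains to
give every node access to the core, without exceeding degree $\Delta$ even for
$\Delta=2$, and to place the rows in space.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are constants $h_0$ and $c$ with the following
property. If $\Delta\geq2$, $h=\log_\Delta n\geq h_0$, and
$B\geq\max\{\Delta,\log^cn\}$, then some $(\Delta,B)$-network has a local scheme
for Problem~\ref{prob} with
\[
\text{rate}\geq(1-\varepsilon)\frac Bh
\quad\text{and}\quad
\text{latency}\leq(1+\varepsilon)h.
\]
If the nodes are evenly placed, the network can be chosen such that, in
addition, every route from $u$ to $v$ has physical length at most
$\dist(u,v)+\varepsilon D$. For $\Delta\leq\log n$ the construction is explicit.
\end{theorem}
\begin{pf}
It suffices to obtain errors $\BO(\varepsilon)$ for small $\varepsilon$.
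Constants in $\BO(\cdot)$ do not depend on $\varepsilon$, and $o(\cdot)$ refers
to $h\to\infty$ for fixed $\varepsilon$. Note that $n\geq2^h$. Set
$j=\lceil1/\varepsilon\rceil$ and $K_0=\lceil\varepsilon^{-3}\rceil$.

\emph{Words and seeds.} If $\Delta\leq P^{j+1}$, let $q=\Delta$, let $m$ be the
least power of $\Delta$ that is at least $P$, and let $W=m^j\leq P^{j(j+2)}$. We
use the explicit scrambler, with $\kappa=W^4$, and choose $c$ such that
$B\geq PW^5$. If $\Delta>P^{j+1}$, let $m=\lfloor\Delta^{1/(j+1)}\rfloor\geq P$
and $q=W=m^j$, and use a $1$-scrambler. In both cases,
\begin{gather*}
B\geq\kappa WP,\qquad q\leq\Delta,\qquad
\log_qn\leq(1+\BO(\varepsilon))h,\\
W\in n^{o(1)},\qquad w=\log_qW\in o(h).
\end{gather*}

\emph{Number of rows.} Let $N_0$ be a target between $n/(2h)$ and $n$, to be
fixed below. Let $T$ be the largest multiple of $j$ for which
$X:=N_0/(K_0W^{T+1})\geq W^6$. Then $X<W^{6+j}$ and $W^T\in n^{1-o(1)}$. With
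$q^i\leq X<q^{i+1}$, set $R=q^i\lfloor X/q^i\rfloor$. Thus $R\geq W^6$ and
$X/2<R\leq X$, and $\rho$ has at most $(6+j)w$ digits. Finally, let
$K=\lfloor N_0/(W^{T+1}R)\rfloor$. Then $K_0\leq K<2K_0$ and
$(1-\varepsilon)N_0\leq N\leq N_0$. Since $W\geq P\geq4K/\delta$, we have
$R\geq4K\kappa W/\delta$.

Phase~2 has $Tw$ stages, and
\[
(1-o(1))h\leq Tw\leq(1+\BO(\varepsilon))h.
\]
Phase~5 has $(w+1)T/j\in\BO(\varepsilon h)$ stages. The other phases take $o(h)$
hops and $o(h)$ nodes per row.

\emph{Access to the core.} Insert an identity matching stage after every $j$-th
stage, and directly before and after the crossing. Lemma~\ref{lem:core} remains
valid, as no node holds more than $\Lambda Q$ messages of a batch. Disregard the
matching stages, the links between tree leaves, and all links between different
rows. What is left of a row are directed paths of at most $j+1$ nodes and the
two trees. Split each tree into $2K$ node-disjoint directed paths, one for each
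leaf. The row is now partitioned into $J\in\BO(\varepsilon h)$ paths, which we
call \emph{segments}. In the core, the first node of a segment has indegree at
most $1$, and its last node has outdegree at most $1$.

For segment $i$, add two nodes $\alpha_i$ and $\omega_i$ to the row. Link
$\alpha_i$ to the first node of the segment, and the last node to $\omega_i$.
The path from $\alpha_i$ to $\omega_i$ is the \emph{extended segment}. Add the
chains
\[
\omega_1\to\cdots\to\omega_J\to v_{\mathrm{first}},\qquad
v_{\mathrm{last}}\to\alpha_1\to\cdots\to\alpha_J,
\]
where $v_{\mathrm{first}}$ and $v_{\mathrm{last}}$ are the row's nodes in the
first and last layer. In the core, these two have indegree $0$ and outdegree
$0$, respectively. Every in- or outdegree that has changed is therefore at most
$2$.

A row now has at least $(1-o(1))h$ and at most $(1+c_1\varepsilon)h$ nodes, for
an absolute constant $c_1$ that does not depend on $N_0$. We fix
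$N_0=n/\lceil(1+c_1\varepsilon)h\rceil$ and give each row $\lfloor n/N\rfloor$
or $\lceil n/N\rceil$ of the $n$ nodes. This leaves $\BO(\varepsilon h)$ spare
nodes per row, with which we subdivide the link from $\alpha_1$ to its segment.
Every node lies on exactly one extended segment, and each extended segment has
$\BO(\varepsilon h)$ nodes.

\emph{Latency.} A message follows the extended segment of its source and the
$\omega$-chain to $v_{\mathrm{first}}$. It passes the core, and then follows the
$\alpha$-chain and the extended segment of its destination. Each source holds
its messages back for a fixed time, such that a whole batch enters the core in
the same round, $\BO(\varepsilon h)$ rounds after its injection. The latency is
$(1+\BO(\varepsilon))h$, and different batches never use the same stage in the
same round.

\emph{Rate.} Let $\theta=\lfloor(1-c_2\varepsilon)B/h\rfloor$ for a large
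absolute constant $c_2$, and let $Q=\theta\lceil n/N\rceil$. Then
$Q\geq B/2\geq4\kappa W\log^8n$, so Lemma~\ref{lem:core} applies to each batch.
The ways to and from the core have fixed paths and fixed timing. In any round, a
link therefore carries at most $\theta$ messages per source on the way to the
core, and at most $\theta$ per destination on the way from it. It suffices to
give the chain links capacity $Q$, and to add capacity
$\BO(\varepsilon h\theta)$ along each extended segment. The bandwidth of a node
is then at most
\[
\Lambda Q+\BO(\varepsilon h\theta)\leq(1+\BO(\varepsilon))h\theta\leq B.
\]

\emph{Physical length.} Order the rows lexicographically, and assign consecutive
nodes to them in the numbering of~\eqref{eq:even}. An interval containing a
fraction $f$ of the rows has diameter $\BO(Df^{1/3})$. In particular, a cell has
diameter $\BO(DK^{-1/3})=\BO(\varepsilon D)$. A route from $u$ to $v$ consists
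of the following links.
\begin{itemize}
\item The link between tree leaves leads from the cell of $u$ to the cell of
$v$. Its length is at most $\dist(u,v)+\BO(\varepsilon D)$.
\item The link that overwrites the $i$-th of the $Tw$ digits of $x$ stays in an
interval with $f=1/(Kq^{i-1})$. The matching link for $S_g$ stays in one with
$f=1/(KW^{(g-1)j})$. Both kinds give geometric series with sum
$\BO(\varepsilon D)$.
\item The remaining links, at most $2h$, change neither $C$ nor $x$. For them,
$f\leq W^{-T}\leq n^{-1/2}\leq2^{-h/2}$, so their total length is in $o(D)$.
\end{itemize}
The route thus has length at most $\dist(u,v)+\BO(\varepsilon D)$.
\end{pf}

\section{Performance Comparison}

We now compare Theorems~\ref{thm:poly} and~\ref{thm:main} to the best possible
scheme and to the best oblivious one. The arguments of this section are not new.
They adapt those of~\cite{valiant83,amir22,wilson24} to our model, and we
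include them so that the comparison is complete. Throughout, $k\geq1$ is an
integer with $\beta:=2\Delta^{k-1}\leq n$. At most $\beta$ nodes are reachable
from a given node within $k-1$ hops, and at most $\beta$ nodes reach it within
$k-1$ hops.

\subsection{Arbitrary Schemes}

\begin{lemma}\label{lem:lower}
Every scheme on a $(\Delta,B)$-network, even a centralized one, has rate
\[
\theta\leq(1+o(1))\,B\Big(\frac1{k+1}+\frac\beta n\Big).
\]
If its latency is at most $k$, the term $1/(k+1)$ can be omitted.
\end{lemma}
\begin{pf}
Let $F(u,v)$ be the total capacity of those links leaving $u$ from whose head
$v$ is reachable within $k-1$ hops. Then $\sum_vF(u,v)\leq\beta B$. Identifying
the nodes with $\mathbb Z_n$, some shift $i\neq0$ satisfies
$\sum_uF(u,u+i)\leq n\beta B/(n-1)$. Let each $u$ send $\theta$ messages to
$u+i$ in every round. At most $n\beta B/(n-1)$ messages per round can start a
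route of at most $k$ hops. Every other delivered message uses at least $k+1$ of
the at most $nB$ units of capacity available per round. Averaging over a long
period gives the claim.
\end{pf}

\subsection{Oblivious Schemes}

In an oblivious scheme, the distribution of a message's route depends only on
its source and destination.

\begin{lemma}\label{lem:obl}
Every oblivious scheme on a $(\Delta,B)$-network has rate
\[
\theta\leq(1+o(1))\,B\Big(\frac1{2k}+\frac\beta n\Big).
\]
If its latency is less than $2k$, the term $1/(2k)$ can be omitted.
\end{lemma}
\begin{pf}
Remove all cycles from the routes, and let $x_e(u,v)$ be the probability that
the route from $u$ to $v$ uses link $e$. Repeating a partial permutation $A$ at
rate $\theta$ for a long period shows that
\[
\theta\sum_{u,v}A(u,v)\,x_e(u,v)\leq\capa(e)+\theta n^{-\Omega(\log n)}.
\]
By convexity, this holds for all nonnegative matrices $A$ with row and column
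sums at most $1$. Let $I_e$ be the set of nodes that reach the tail of $e$
within $k-1$ hops, and $O_e$ the set reachable from its head within $k-1$ hops.
For $0\leq\lambda\leq1$, apply the inequality to
\[
A_e:=\frac{1-\lambda}n+\frac\lambda\beta\,\mathbf 1_{I_e\times O_e}
\]
and sum over $e$. Consider a route from $u$ to $v\neq u$. If it has fewer than
$2k$ hops, it has a middle link $e$ with $(u,v)\in I_e\times O_e$, and collects
weight at least $\lambda/\beta$. Otherwise it collects at least
$2k(1-\lambda)/n$. For suitable $\lambda$, both weights equal
$1/(\beta+n/(2k))$. There are $n(n-1)$ pairs, and the capacities sum to at most
$nB$, which gives the first claim. For the second, take $\lambda=1$ and note
that w.h.p.\ a route has fewer than $2k$ hops.
\end{pf}

\begin{corollary}\label{cor:opt}
Consider schemes on $(\Delta,B)$-networks.
\begin{enumerate}
\item[(a)] Let $h\to\infty$. Every scheme has latency at least $h-1$, delay at
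least $c_h(h-1)+c_pD$, and rate at most $(1+o(1))B/h$. An oblivious scheme has
rate at most $(1+o(1))B/(2h)$. For fixed $\varepsilon>0$, its rate is in
$\BO(Bn^{-\varepsilon/2})$ if its latency is at most $(2-\varepsilon)h$.
\item[(b)] Let $\Delta=n^s$, where $1/s>1$ is a constant that is not an integer,
and let $k=\lceil1/s\rceil$. Every scheme has rate at most $(1+o(1))B/(k+1)$,
and rate $o(B)$ if its latency is less than $k+1$. For oblivious schemes, the
same holds with $2k$ in place of $k+1$.
\end{enumerate}
\end{corollary}
\begin{pf}
Fewer than $\Delta^{\tau+1}$ nodes are reachable within $\tau$ hops, and some
two nodes are at distance $D$. This gives the bounds on latency and delay
in~(a). For the rates, take $k=\lfloor h-2\log h\rfloor$, so that
$\beta/n\leq h^{-2}$. For an oblivious scheme of latency
$\tau\leq(2-\varepsilon)h$, take $k=\lfloor\tau/2\rfloor+1$, so that
$\beta\leq2n^{1-\varepsilon/2}$. In~(b), we have $\beta\in o(n)$.
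\end{pf}

Theorem~\ref{thm:main} matches all three general bounds of~(a) up to a factor
arbitrarily close to $1$, for all $c_h$ and $c_p$ at once.
Theorem~\ref{thm:poly} matches~(b), since $1/k<s$. The gap to oblivious routing
is widest under light traffic. To deliver one permutation per round at latency
$1.1h$ on a network of constant degree, an oblivious scheme needs bandwidth
$\Omega(n^{0.45})$, whereas lazy detours need polylogarithmic bandwidth.

\section{Conclusion}

Given polylogarithmic bandwidth per node, Valiant's factor two is a price of
obliviousness only. A node that looks at the messages it holds, and biases their
random choices very slightly, knows enough to bring bandwidth and latency close
to their limits. For degrees $n^{o(1)}$ and evenly placed nodes, the same is
true of physical route length. This extends to point-to-point traffic the kind
of guarantee that CLEX gives for broadcasts.

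The results are asymptotic, and we have not tuned the parameters for machines of
present size. They assume directed links, synchronous rounds, and no faults, and
they do not charge for local computation. For large degrees, the scrambler is a
randomly generated table of polynomial size. Finally, our proof of
Theorem~\ref{thm:main} needs $B\geq\log^cn$ with $c\in\BO(1/\varepsilon^2)$. We
do not know whether latency $(1+\varepsilon)\log_\Delta n$ can be achieved
online when both degree and bandwidth are constant.

\begin{thebibliography}{99}

\bibitem{vb81} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel
communication,'' in \emph{Proc. STOC}, 1981.

\bibitem{valiant83} L.~G. Valiant, ``Optimality of a two-phase strategy for
routing in interconnection networks,'' \emph{IEEE Trans. Computers}, vol.~32,
1983.

\bibitem{amir22} D.~Amir, T.~Wilson, V.~Shrivastav, H.~Weatherspoon,
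R.~Kleinberg, and R.~Agarwal, ``Optimal oblivious reconfigurable networks,'' in
\emph{Proc. STOC}, 2022, arXiv:2111.08780.

\bibitem{clex} C.~Lenzen and R.~Wattenhofer, ``CLEX: Yet another supercomputer
architecture?'' arXiv:1607.00298, 2016.

\bibitem{upfal92} E.~Upfal, ``An $O(\log N)$ deterministic packet-routing
scheme,'' \emph{J. ACM}, vol.~39, 1992.

\bibitem{brsu97} A.~Borodin, P.~Raghavan, B.~Schieber, and E.~Upfal, ``How much
can hardware help routing?'' \emph{J. ACM}, vol.~44, 1997.

\bibitem{ms96} F.~Meyer auf der Heide and C.~Scheideler, ``Deterministic routing
with bounded buffers: Turning offline into online protocols,'' in \emph{Proc.
FOCS}, 1996.

\bibitem{voecking01} B.~V\"ocking, ``Almost optimal permutation routing on
hypercubes,'' in \emph{Proc. STOC}, 2001.

\bibitem{py82} N.~Pippenger and A.~C. Yao, ``Rearrangeable networks with limited
depth,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.

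\bibitem{wz99} A.~Wigderson and D.~Zuckerman, ``Expanders that beat the
eigenvalue bound: Explicit construction and applications,''
\emph{Combinatorica}, vol.~19, 1999.

\bibitem{wilson24} T.~Wilson, D.~Amir, N.~Saran, R.~Kleinberg, V.~Shrivastav,
and H.~Weatherspoon, ``Breaking the VLB barrier for oblivious reconfigurable
networks,'' in \emph{Proc. STOC}, 2024, arXiv:2308.14837.

\bibitem{zuckerman97} D.~Zuckerman, ``Randomness-optimal oblivious sampling,''
\emph{Random Structures \& Algorithms}, vol.~11, 1997.

\bibitem{rvw02} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the
zig-zag graph product, and new constant-degree expanders,'' \emph{Annals of
Mathematics}, vol.~155, 2002.

\bibitem{hoeffding63} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{guv09} V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders
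and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56,
2009.

\bibitem{ps97} A.~Panconesi and A.~Srinivasan, ``Randomized distributed edge
coloring via an extension of the Chernoff--Hoeffding bounds,'' \emph{SIAM J.
Computing}, vol.~26, 1997.

\end{thebibliography}

\end{document}
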